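\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\epsilon=\varepsilon
\let\phi=\varphi
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\esup}{\operatorname{ess\,sup}}
\newcommand{\einf}{\operatorname{ess\,inf}}

\title{Finiteness of the support is the only obstruction to consistent testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Given two sets of laws and a growing i.i.d.\ sample, when can one find out which set contains the true law? Delattre and Rosenbaum showed that this cannot be done for finite against infinite support on the integers. We prove that their example is universal. For two analytic hypotheses, either some test makes almost surely finitely many errors, or their problem can be turned into the given one by randomizing the sample. Equivalently, a consistent test exists if and only if the priors on the two hypotheses lie in disjoint $F_\sigma$ sets for the total variation convergence of the finite sample mixtures. This holds with Borel tests as soon as one hypothesis is dominated. It holds for all analytic hypotheses, with universally measurable tests, if a medial limit exists (for instance under the continuum hypothesis), and we show that Borel tests do not suffice in that generality. We obtain the corresponding characterizations for consistent estimation and for sequential tests of power one.
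\end{abstract}

\section{Introduction}\label{intro}

\noindent Let $H_0$ and $H_1$ be disjoint sets of probability laws. We observe an i.i.d.\ sample whose law belongs to one of them, and we ask whether some test picks the right set in the limit of large samples. Delattre and Rosenbaum \cite{DR} proved that the answer is negative for the set $\cP_f$ of laws on $\N$ with finite support and the set $\cP_\infty$ of laws on $\N$ with infinite support. We call this pair the \emph{support problem}. Their motivation was Tsirelson's equation on the torus $\T$,
\begin{equation}\label{tsi}
\eta_k=\eta_{k-1}+\xi_k,\qquad k\le 0,
\end{equation}
where $\xi_k$ has law $\nu$ and is independent of $(\eta_l)_{l<k}$. By a theorem of Yor \cite{Yor}, uniqueness in law fails exactly when $\nu$ is carried by a coset of a finite subgroup. It is shown in \cite{DR} that this property cannot be tested from the past of $\eta$. The argument is a reduction: with some extra randomness, a sample of integers is converted into a path of \eqref{tsi}, so that a test for the equation would solve the support problem.\\

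\noindent Other problems are known to have no consistent test. They include the rationality of a mean \cite{Cover,DP}, many properties of a density \cite{DL}, and conditional independence \cite{Su}. Our aim is to show that the method of \cite{DR} accounts for all such results. Under the assumptions of Section \ref{Setting}, exactly one of two situations occurs:
\begin{itemize}
\item[-] some test of $H_0$ against $H_1$ makes almost surely finitely many errors;
\item[-] the support problem reduces to $(H_0,H_1)$ or to $(H_1,H_0)$, by a randomization that keeps the sample size and has error at most $2^{-n}$ in total variation.
\end{itemize}

\noindent The search for a necessary and sufficient condition for consistency goes back to Le Cam and Schwartz \cite{LS}. Their condition is general, but it asks for a sequence of functions that are uniformly continuous for a structure generated by all tests, and it is hard to check. Ermakov \cite{Er} gives a condition of the same nature, namely a decomposition into uniformly testable pieces. Dembo and Peres \cite{DP} found a simple sufficient condition: the hypotheses lie in disjoint $F_\sigma$ sets for the weak topology. It is necessary when each law has a density in some $L^p$, $p>1$, or under uniform integrability conditions (see \cite{Er} and the account of Kleijn's work in \cite{BSGM}), but not in general. Boeken, Skapinakis, Genin and Mooij \cite{BSGM} make it necessary by admitting only tests with open decision regions. Our Theorem \ref{main} gives an $F_\sigma$ criterion for unrestricted tests, with no integrability condition. It replaces laws by priors, and the weak topology by an explicit metric.

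For a fixed sample size, the obstruction to testing is given by the theorem of Le Cam and Kraft \cite{Kr}: the two hypotheses have mixtures that are close in total variation. Larsson, Ramdas and Ruf \cite{LRR} removed the domination assumption from it by using finitely additive measures. Theorem \ref{main} is the analogous duality for pointwise consistency, and it uses only countably additive priors. Ramdas \cite{Ra} showed that a sequential test of power one exists if and only if a countable family of finite sample tests separates the alternatives from the null. Theorem \ref{seq} identifies exactly what can prevent such a family from existing.\\

\noindent The model for our dichotomy is the theorem of Hurewicz, in the form due to Kechris, Louveau and Woodin \cite{KLW}, \cite[Theorem 21.22]{Ke}. Its usual proof chooses points one after the other and relies on a countable base. Here the points are priors, and there is no countable base. We therefore construct infinitely many priors simultaneously, by a capacitability argument in the manner of Choquet \cite{Ch}, applied to the dual of an infinite linear program. The use of medial limits to pass to the limit in such arguments goes back to Mokobodzki, see \cite{Me} and, for a recent instance, \cite{BCK}.\\

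\noindent Section \ref{Setting} fixes the notions of test and of reduction. Section \ref{Candidate} examines a simpler candidate for the obstruction and shows that it is insufficient. The main results, with their consequence for Tsirelson's equation, are in Section \ref{Results}. Section \ref{Proofs} contains the proofs.

\section{Testing framework}\label{Setting}

\subsection{Laws and priors}

The observations $X_1,X_2,\dots$ take values in a standard Borel space $E$. We write $\cP$ for the set of laws on $E$, with its usual Borel structure, and $\PP_\mu$, $\EE_\mu$ for the probability and expectation under which the $X_i$ are i.i.d.\ with law $\mu$. The hypotheses $H_0,H_1\subset\cP$ are nonempty, disjoint and analytic. Recall that Borel sets and their Borel images are analytic, and that analytic sets are universally measurable. The total variation distance is $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

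A \emph{prior} is a probability measure on $\cP$. We denote by $\Pi$ the set of priors, and by $\Pi(H)$ the set of those with $\pi(H)=1$. We put
$$\PP^n_\pi=\int\mu^{\otimes n}\,\pi(d\mu),\qquad d_n(\pi,\pi')=\|\PP^n_\pi-\PP^n_{\pi'}\|,\qquad d=\sum_{n\ge1}2^{-n}d_n,$$
and we write $\EE_\pi=\int\EE_\mu\,\pi(d\mu)$. The sequence $(d_n)$ is nondecreasing. Since a prior is determined by the laws $\PP^n_\pi$, $d$ is a metric on $\Pi$.

\subsection{Uniform and pointwise tests}

A test is a sequence of measurable functions $\phi_n:E^n\to[0,1]$, the probabilities of rejecting $H_0$. Suppose that $\EE_\mu[\phi_n]\to1$ for every $\mu\in H_1$. As in \cite{DR}, we call it a \emph{uniform test} if
$$\limsup_n\sup_{\mu\in H_0}\EE_\mu[\phi_n]<1,$$
and a \emph{pointwise test} if only
$$\alpha:=\sup_{\mu\in H_0}\limsup_n\EE_\mu[\phi_n]<1 .$$
For a pointwise test, Fatou's lemma gives
\begin{equation}\label{fatou}
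\limsup_n\EE_\pi[\phi_n]\le\alpha\ \text{ on }\Pi(H_0),\qquad \lim_n\EE_\pi[\phi_n]=1\ \text{ on }\Pi(H_1).
\end{equation}
The hypotheses are \emph{discernible} \cite{DP} if there is a $\{0,1\}$-valued test such that, for $i=0,1$ and $\mu\in H_i$, $\PP_\mu$-almost surely $\phi_n=i$ for all large $n$.

\subsection{Reduction from the support problem}

We say that \emph{the support problem reduces to $(H_0,H_1)$} if there are Markov kernels $K_n$ from $\N^n$ to $E^n$, and a prior $\pi_m$ for each law $m$ on $\N$, such that
$$\pi_m\in\Pi(H_0)\ \text{ if } m\in\cP_f,\qquad \pi_m\in\Pi(H_1)\ \text{ if } m\in\cP_\infty,$$
and
\begin{equation}\label{red}
\|m^{\otimes n}K_n-\PP^n_{\pi_m}\|\le2^{-n}\qquad\text{for all $m$ and $n$.}
\end{equation}
Thus, without knowing $m$, one turns $n$ observations from $m$ into what is almost a sample of size $n$ from a random element of the corresponding hypothesis. By \eqref{fatou} and \eqref{red}, a pointwise test $(\phi_n)$ then yields a pointwise test $(K_n\phi_n)$ for the support problem, which Theorem 1 of \cite{DR} forbids. Note also that for $n\ge k$,
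\begin{equation}\label{cont}
d_k(\pi_m,\pi_{m'})\le 2^{1-n}+n\|m-m'\|,
\end{equation}
so that $m\mapsto\pi_m$ is continuous from total variation to $d$.

\subsection{Measurability}

Our theorems hold in each of the two following settings.
\begin{itemize}
\item[(D)] At least one of $H_0$, $H_1$ is dominated by a probability measure. The word ``measurable'' means Borel.
\item[(M)] A medial limit exists, and nothing more is assumed on $H_0$, $H_1$. The word ``measurable'' means universally measurable.
\end{itemize}
A \emph{medial limit} is a linear functional $\med$ on bounded real sequences, lying between $\liminf$ and $\limsup$, with the following property. If $(f_k)$ is a uniformly bounded sequence of universally measurable functions on a Polish space, then $\med_k f_k$ is universally measurable, and $\int\med_k f_k\,dP=\med_k\int f_k\,dP$ for every probability $P$. Medial limits exist under the continuum hypothesis \cite{Me} and under Martin's axiom \cite{Nor}, but their existence is not provable in ZFC \cite{La}. Setting (D) needs no axiom beyond ZFC. We use freely the fact that a Borel kernel integrates bounded universally measurable functions into universally measurable functions, and that Fubini's formula holds for them \cite[Section 7.7]{BS}.

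\section{A candidate obstruction}\label{Candidate}

The theorem of Kechris, Louveau and Woodin states that if an analytic subset $A$ of a Polish space is contained in no $F_\sigma$ set disjoint from $B$, then $A\cup B$ contains a Cantor set in which $B$ is countable and dense. When $E$ is countable, the criterion of Dembo and Peres is necessary and sufficient, and the weak topology is that of total variation. Hypotheses that are not discernible then contain a family of laws, continuous in total variation and indexed by the subsets of $\N^*$, such that finite and infinite subsets fall on opposite sides.

One may hope that such a family of laws exists in general, which would give reductions in which every $\pi_m$ is a Dirac mass. This fails already for a familiar pair.

\begin{proposition}\label{prop1}
Let $E=\{0,1\}^{\N^*}$ and let $\lambda$ be the law of fair coin tossing. Let $H_0$ and $H_1$ be the sets of laws that are respectively absolutely continuous and singular with respect to $\lambda$. The support problem reduces to $(H_0,H_1)$. However, no reduction to $(H_0,H_1)$ or to $(H_1,H_0)$ uses only Dirac priors.
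\end{proposition}

\noindent Here any two laws from different hypotheses are at distance $1$. The obstruction appears only after mixing, because a random singular law can have absolutely continuous mixtures $\PP^n_\pi$, a phenomenon familiar from random distribution functions \cite{DF}. The next section shows that, once priors are allowed, no further obstruction exists.

\section{Characterization of the impossibility of testing}\label{Results}

\begin{theorem}\label{main}
Let $H_0,H_1$ be analytic hypotheses, in setting {\rm(D)} or {\rm(M)}. The following statements are equivalent.
\begin{enumerate}
\item $H_0$ and $H_1$ are discernible.
\item There is a pointwise test of $H_0$ against $H_1$.
\item $\Pi(H_0)$ and $\Pi(H_1)$ are contained in disjoint $F_\sigma$ subsets of $(\Pi,d)$.
\item The support problem reduces neither to $(H_0,H_1)$ nor to $(H_1,H_0)$.
\end{enumerate}
\end{theorem}

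\noindent The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ are elementary and hold for universally measurable tests without (D) or (M). That weak consistency implies discernibility is known \cite{Nob,Er}. The substance of the theorem is that 4 implies 1.

\begin{remark}
A reduction is coded by a real number, so its existence is a statement of second order arithmetic about codes for $H_0$ and $H_1$. The continuum hypothesis can be forced without adding real numbers. Hence, if ZFC proves that a given pair of analytic hypotheses, defined in second order arithmetic, has no universally measurable pointwise test, then ZFC proves that the support problem reduces to this pair in one of the two orders. In this sense the completeness of the method of \cite{DR} does not depend on an extra axiom.
\end{remark}

\noindent For uniform tests, $F_\sigma$ sets are replaced by closed sets.

\begin{theorem}\label{seq}
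Let $H_0,H_1$ be analytic hypotheses, in setting {\rm(D)} or {\rm(M)}. The following statements are equivalent.
\begin{enumerate}
\item For every $\alpha>0$ there is a stopping time $\tau$ such that $\PP_\mu[\tau<\infty]\le\alpha$ on $H_0$ and $\PP_\mu[\tau<\infty]=1$ on $H_1$.
\item There is a uniform test of $H_0$ against $H_1$.
\item No element of $\Pi(H_1)$ lies in the closure of $\Pi(H_0)$ in $(\Pi,d)$.
\end{enumerate}
\end{theorem}

\noindent Statement 3 says that each prior on $H_1$, taken separately, stays at positive distance from the mixtures of $H_0$ at some sample size. The theorem assembles these uncountably many separations into one procedure. Separating each single law of $H_1$ is not enough, even for Borel hypotheses \cite[Example 3.29]{Ra}.

Say that $H$ is \emph{stable under mixing} if $\PP^1_\pi\in H$ for all $\pi\in\Pi(H)$. For such hypotheses, priors disappear from the criteria.

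\begin{cor}\label{convex}
Assume moreover that $H_0$ and $H_1$ are stable under mixing. They are discernible if and only if they are contained in disjoint $F_\sigma$ subsets of $\cP$ for total variation. A uniform test exists if and only if no law of $H_1$ is a limit in total variation of laws of $H_0$.
\end{cor}

\noindent The support problem is also the only obstruction to consistent estimation, which is the question studied in \cite{LS}.

\begin{cor}\label{estim}
Let $\mathcal M\subset\cP$ be analytic and let $\theta$ be a Borel map from $\mathcal M$ to a separable metric space $\Theta$. Assume {\rm(M)}, or that $\mathcal M$ is dominated, in which case estimators are Borel. Exactly one of the following holds.
\begin{enumerate}
\item Some estimator converges $\PP_\mu$-almost surely to $\theta(\mu)$ for every $\mu\in\mathcal M$.
\item The support problem reduces to $(\theta^{-1}(U),\theta^{-1}(V))$ for two Borel sets $U,V\subset\Theta$ at positive distance.
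\end{enumerate}
In the second case no estimator is consistent, even in probability.
\end{cor}

\noindent We return to Tsirelson's equation. As in \cite{DR}, we observe the solution of \eqref{tsi} for which $\eta_0$ is uniform and independent of the noise. Whatever is known in advance about the noise, the argument of \cite{DR} remains the only possible reason why uniqueness cannot be tested.

\begin{cor}\label{tsirelson}
Let $\mathcal M$ be an analytic set of laws on $\T$. Let $H_1$ be the set of $\nu\in\mathcal M$ for which \eqref{tsi} has uniqueness in law, and let $H_0=\mathcal M\setminus H_1$. Assume that both are nonempty and that {\rm(D)} or {\rm(M)} holds. Then exactly one of the following holds: a rule based on $(\eta_0,\dots,\eta_{-n})$ decides uniqueness in law with almost surely finitely many errors for every $\nu\in\mathcal M$, or the support problem reduces to $(H_0,H_1)$.
\end{cor}

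\noindent Finally, the enlargement of the class of tests in setting (M) cannot be avoided. The following example is adapted from Blackwell's theorem on limits in probability \cite{Bl}.

\begin{proposition}\label{borel}
There are Borel hypotheses, stable under mixing, that satisfy statements 3 and 4 of Theorem \ref{main} and have no Borel pointwise test.
\end{proposition}

\noindent We do not settle whether the medial limit can be dispensed with when universally measurable tests are allowed.

\section{Proofs}\label{Proofs}

The statements depend only on the Borel structure of $E$, so we take $E$ compact metric. Then $\cP$ is compact and metrizable for the weak topology. A \emph{polynomial} is a function $p(\mu)=\EE_\mu[\phi(X_1,\dots,X_n)]$ on $\cP$, with $\phi$ bounded and measurable. By the Stone--Weierstrass theorem, the polynomials with continuous $\phi$ are dense in $C(\cP)$.

\subsection{Cantor families and proof of Proposition \ref{prop1}}

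A \emph{Cantor family} for an ordered pair $(B,A)$ of hypotheses is a family of priors $\gamma_x$, indexed by the subsets $x$ of $\N^*$, such that $\gamma_x\in\Pi(B)$ for finite $x$, $\gamma_x\in\Pi(A)$ for infinite $x$, and
\begin{equation}\label{cantor}
d_n(\gamma_x,\gamma_{x\cap[1,n]})\le2^{-n}\qquad\text{for all $x$ and $n$.}
\end{equation}

\begin{lemma}\label{records}
If there is a Cantor family for $(B,A)$, then the support problem reduces to $(B,A)$.
\end{lemma}

\begin{proof}
By \eqref{cantor}, $x\mapsto\gamma_x$ is continuous from $\{0,1\}^{\N^*}$ to $(\Pi,d)$. By density of the polynomials it is weakly continuous, hence a Markov kernel. Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $m$, and let
$$R=\{i\ge1:\ Y_i>Y_j\text{ for all }j<i\}$$
be the set of record times. It is almost surely finite if $m\in\cP_f$, and almost surely infinite if $m\in\cP_\infty$. So the averaged prior $\pi_m=\EE[\gamma_R]$ is carried by $B$ in the first case and by $A$ in the second. The set $R\cap[1,n]$ is a function of $Y_1,\dots,Y_n$, so we may define $K_n(Y_1,\dots,Y_n;\cdot)=\PP^n_{\gamma_{R\cap[1,n]}}$. Averaging \eqref{cantor} gives \eqref{red}.
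\end{proof}

\noindent We now prove Proposition \ref{prop1}. Let $F$ be a family of independent fair bits indexed by the finite binary words. Given $F$ and $x\subset\N^*$, let $\mu_{x,F}$ be the law of the sequence $\omega$ drawn as follows: $\omega_{4i}=F(\omega_1,\dots,\omega_{4i-1})$ for $i\in x$, and all other digits are fresh fair bits. If $x$ is finite, then $\mu_{x,F}\le2^{|x|}\lambda$. If $x$ is infinite, then $\mu_{x,F}$ is carried by a $\lambda$-null set. Let $\gamma_x$ be the law of $\mu_{x,F}$.

The first $4n$ digits of $X_1,\dots,X_n$ have the same joint law under $\gamma_x$ and under $\gamma_{x\cap[1,n]}$. Each of these $n$ prefixes contains at least $3n$ fresh bits, so two of them coincide with probability at most $\binom n2 2^{-3n}\le2^{-n}$. When the prefixes are distinct, the later digits use $F$ only at distinct words not used before. They are therefore independent fair bits under both priors. This proves \eqref{cantor}, and Lemma \ref{records} gives the reduction.

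If a reduction had $\pi_m=\delta_{\mu_m}$ for all $m$, then $m\mapsto\mu_m$ would be continuous in total variation by \eqref{cont}. But $\|\mu_m-\mu_{m'}\|=1$ for $m\in\cP_f$ and $m'\in\cP_\infty$, and $m'$ can be arbitrarily close to $m$. \qed

\subsection{Proof of Theorem \ref{main}}

\subsubsection{The elementary implications}

Clearly 1 implies 2. Assume 2 and choose $\alpha<a<b<1$. The maps $\pi\mapsto\EE_\pi[\phi_n]$ are continuous for $d$. By \eqref{fatou}, the disjoint $F_\sigma$ sets
$$\bigcup_N\bigcap_{n\ge N}\{\pi:\EE_\pi[\phi_n]\le a\}\quad\text{and}\quad\bigcup_N\bigcap_{n\ge N}\{\pi:\EE_\pi[\phi_n]\ge b\}$$
contain $\Pi(H_0)$ and $\Pi(H_1)$ respectively. This is 3.

If 3 holds and a reduction exists, then by \eqref{cont} both $\cP_f$ and $\cP_\infty$ are $F_\sigma$ for total variation. Each has a dense complement, so both are meagre. This contradicts Baire's theorem in the complete space of laws on $\N$. Hence 3 implies 4.

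\subsubsection{Refutable sets}

Borrowing the vocabulary of \cite{GK}, we call a subset of $\cP$ \emph{verifiable} if it is a countable union of sets $\{p>0\}$, with $p$ a polynomial. We call its complement \emph{refutable}. Countable unions of verifiable sets are verifiable, and a refutable set minus a verifiable set is refutable. Every weakly open set $O$ is verifiable. Indeed, $O=\{g>0\}$ for some continuous $g\ge0$, and if $p_j$ is a polynomial within $1/j$ of $g$, then $O=\bigcup_j\{p_j>1/j\}$.

The next lemma is the classical part of the proof. It follows the selection rule of \cite{DP}; see also \cite[Theorem 3.1]{Ra}.

\begin{lemma}\label{primal}
{\rm(a)} If $H_0$ is contained in a refutable set disjoint from $H_1$, then statement 1 of Theorem \ref{seq} holds.

{\rm(b)} If each of $H_0$, $H_1$ is covered by countably many refutable sets disjoint from the other one, then $H_0$ and $H_1$ are discernible.
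\end{lemma}

\begin{proof}
Let $F=\bigcap_{l\ge1}\{p_l\le0\}$, where $p_l(\mu)=\EE_\mu[\phi_l(X_1,\dots,X_{n_l})]$ and, after rescaling, $|\phi_l|\le1$. Let $\hat p_{l,n}$ be the average of $\phi_l$ over the first $\lfloor n/n_l\rfloor$ disjoint blocks of $n_l$ observations. We say that $F$ is \emph{discarded at time $n$} if $\hat p_{l,n}>n^{-1/8}$ for some $l\le n$ with $n_l\le\sqrt n$. If $\mu\in F$, Hoeffding's inequality bounds the probability of this event by $n\exp(-n^{1/4}/4)$, which is summable. If $\mu\notin F$, the law of large numbers shows that almost surely $F$ is discarded at all large times.

For (a), stop at the first $n\ge n_0$ at which the given set is discarded, with $n_0$ large enough. For (b), merge the two covers into one list $F_1,F_2,\dots$, labelling each set by the hypothesis whose cover it comes from. At time $n$, output the label of the first $F_j$, $j\le n$, that is not discarded, and output $0$ if there is none. Let $\mu\in H_i$, and let $j$ be the first index with $\mu\in F_j$. Then $F_j$ has label $i$, and almost surely it is the selected set for all large $n$.
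\end{proof}

\noindent By Lemmas \ref{records} and \ref{primal}(b), the implication $4\Rightarrow1$ follows from the next result, applied to both orderings of the hypotheses.

\begin{proposition}\label{dicho}
Let $A,B$ be analytic hypotheses, in setting {\rm(D)} or {\rm(M)}. If $A$ cannot be covered by countably many refutable sets disjoint from $B$, then there is a Cantor family for $(B,A)$.
\end{proposition}

\subsubsection{Constructing measures on a tree}

This is the main step. Let $\cJ$ be a $\sigma$-ideal of subsets of a set $S$, with $S\notin\cJ$. For a bounded function $h$ on $S$, put
$$\esup h=\inf\{t:\{h>t\}\in\cJ\},\qquad \einf h=-\esup(-h).$$
Then $\einf h\le h\le\esup h$ almost everywhere, that is, outside a member of $\cJ$. It follows that
\begin{equation}\label{ess}
\einf(L+h)\le\einf L+\esup h
\end{equation}
for bounded $L$ and $h$. No measurability is involved here.

Let $\Omega$ be a compact metric space. Consider a tree with vertex set $\N$, in which each $w\ge1$ has a parent $w^-<w$. Each vertex $v$ carries an analytic set $S_v\subset\Omega$ and a $\sigma$-ideal $\cJ_v$ of subsets of $S_v$, with $S_v\notin\cJ_v$. We write $\esup_v$ and $\einf_v$ for the associated bounds. Each $w\ge1$ also carries a number $\epsilon_w>0$ and a weakly continuous Markov kernel $Q_w$ from $\Omega$ to a compact metric space $W_w$.

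\begin{lemma}\label{tree}
Assume that for every $w\ge1$ and every measurable $\phi:W_w\to[0,1]$,
\begin{equation}\label{edge}
\esup_{w^-}Q_w\phi\le\esup_wQ_w\phi .
\end{equation}
Assume also one of the following.
\begin{itemize}
\item[{\rm(i)}] A medial limit exists, and measurable means universally measurable.
\item[{\rm(ii)}] Measurable means Borel, and for each $w\ge1$ there is a probability $\lambda_w$ on $W_w$ such that, for every $\lambda_w$-null Borel set $D$, $Q_w\ind D=0$ holds $\cJ_{w^-}$-almost everywhere.
\end{itemize}
Then there are probability measures $\rho_v$ on $\Omega$ such that $\rho_v(S_v)=1$ for all $v$, and $\|\rho_{w^-}Q_w-\rho_wQ_w\|\le\epsilon_w$ for all $w\ge1$.
\end{lemma}

\begin{proof}
Let $\bar\N=\N\cup\{\infty\}$ and let $Z=\bar\N^{\N^*}$, a compact metrizable space. For each $v$, choose a continuous map from $\N^{\N^*}$ onto $S_v$. Let $G_v$ be its graph, and $C_v$ the closure of $G_v$ in $Z\times\Omega$. By continuity, a point $(y,\omega)\in C_v$ belongs to $G_v$ as soon as all coordinates of $y$ are finite. We transport $\cJ_v$ to $G_v$ by declaring a set negligible when its projection on $\Omega$ is in $\cJ_v$. This is a $\sigma$-ideal not containing $G_v$, and the essential bounds of functions of $\omega$ are unchanged.

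A \emph{penalty} is a family $c=(c_v)$ of nonnegative continuous functions on $Z$. Given $N\ge0$, a penalty $c$, and measurable functions $\phi_w:W_w\to[0,1]$ for $1\le w\le N$, define for $v\le N$
$$L_v(y,\omega)=c_v(y)+\sum_{1\le w\le N,\ w^-=v}\epsilon_w^{-1}Q_w\phi_w(\omega)-\epsilon_v^{-1}Q_v\phi_v(\omega),$$
the last term being absent for $v=0$. Put
$$V_N(c)=\sup_{\phi_1,\dots,\phi_N}\ \sum_{v=0}^N\einf_vL_v .$$
This number is finite, and $V_0(0)=0$.\\

\noindent\emph{Step 1: if $c_N=0$, then $V_N(c)\le V_{N-1}(c)$.} Let $h=\epsilon_N^{-1}Q_N\phi_N$. Adding the vertex $N$ adds $h$ to the function at $N^-$, and it creates the new term $\einf_N(-h)$. By \eqref{ess}, the sum increases by at most $\esup_{N^-}h-\esup_Nh$. This is nonpositive by \eqref{edge}.\\

\noindent\emph{Step 2: let $c^k$, $c$ be penalties such that, for each $v\le N$, the $c^k_v$ are uniformly bounded and converge to $c_v$ pointwise on $\N^{\N^*}$. Then $\limsup_kV_N(c^k)\le V_N(c)$.} For each $k$, choose $(\phi^k_w)$ within $1/k$ of the supremum defining $V_N(c^k)$. Let $L^k_v$ be the corresponding functions, and $a^k_v=\einf_vL^k_v$. Passing to a subsequence, we may assume that $a^k_v\to a_v$ for each $v\le N$, and that $\sum_va_v$ is the upper limit in question. Outside a single negligible subset of $G_v$, we have $L_v^k\ge a_v^k$ for all $k$. It suffices to find $(\phi_w)$ whose functions $L_v$, formed with $c$, satisfy $L_v\ge a_v$ almost everywhere.

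In case (i), take $\phi_w=\med_k\phi^k_w$. Then $Q_w\phi_w=\med_kQ_w\phi_w^k$ everywhere. Hence $L_v=\med_kL^k_v\ge a_v$ almost everywhere on $G_v$.

In case (ii), we use weak compactness and Mazur's lemma in $\prod_{w\le N}L^2(\lambda_w)$. They provide finite convex combinations $\psi^k_w=\sum_{l\ge k}t_{k,l}\phi^l_w$, with weights independent of $w$, that converge $\lambda_w$-almost everywhere as $k\to\infty$. Take $\phi_w=\liminf_k\psi^k_w$. Applying (ii) to the set where convergence fails, we get $Q_w\psi^k_w\to Q_w\phi_w$ almost everywhere for $\cJ_{w^-}$. By Fatou's lemma, $Q_v\phi_v\le\liminf_kQ_v\psi_v^k$ everywhere. Since this last term enters $L_v$ with a minus sign,
$$L_v\ge\limsup_k\sum_{l\ge k}t_{k,l}L^l_v\ge a_v\qquad\text{almost everywhere on }G_v.$$

\noindent\emph{Step 3: choice of the penalties.} Starting from $c^{(0)}=0$, we define $c^{(N)}_v=0$ for $v>N$, and
$$c^{(N)}_v(y)=c^{(N-1)}_v(y)+N\,\ind{\{\max(y_1,\dots,y_N)>k_N\}}\qquad\text{for }v\le N.$$
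The indicator is continuous on $Z$, and it tends to $0$ on $\N^{\N^*}$ as $k_N\to\infty$. If $V_{N-1}(c^{(N-1)})<1$, then $V_N(c^{(N-1)})<1$ by Step 1. By Step 2, we can choose the integer $k_N$ so large that $V_N(c^{(N)})<1$. We do so for every $N$.\\

\noindent\emph{Step 4: duality.} Let $\Sigma$ be the compact convex set of sequences $\sigma=(\sigma_v)$, where $\sigma_v$ is a probability on $C_v$. Let $\rho_v$ be the marginal of $\sigma_v$ on $\Omega$, and put
$$\Phi_N(\sigma)=\sum_{v=0}^N\int c^{(N)}_v\,d\sigma_v+\sum_{w=1}^N\epsilon_w^{-1}\|\rho_{w^-}Q_w-\rho_wQ_w\| .$$
Total variation is a supremum over continuous functions with values in $[0,1]$. Therefore $\Phi_N(\sigma)$ is the supremum, over continuous $\phi_1,\dots,\phi_N$, of $\sum_{v\le N}\int L_v\,d\sigma_v$, where the $L_v$ are formed with $c^{(N)}$. This expression is continuous and affine in $\sigma$, and affine in $(\phi_w)$. Since $\Sigma$ is compact and convex, the minimax theorem \cite{Fan} gives
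$$\min_\Sigma\Phi_N=\sup_{(\phi_w)\text{ continuous}}\ \sum_{v=0}^N\min_{C_v}L_v\le V_N(c^{(N)})<1 .$$
The functions $\Phi_N$ are lower semicontinuous and nondecreasing in $N$. So the sets $\{\Phi_N\le1\}$ are nonempty, compact and nested, and some $\sigma$ belongs to all of them.

For this $\sigma$ we have $\|\rho_{w^-}Q_w-\rho_wQ_w\|\le\epsilon_w$ for all $w\ge1$. Moreover, $\sigma_v(y_j=\infty)\le1/N$ for all $N\ge\max(v,j)$. Hence $\sigma_v(G_v)=1$, and $\rho_v(S_v)=1$.
\end{proof}

\subsubsection{Proof of Proposition \ref{dicho}}

Call a subset of $\cP$ \emph{small} if it is covered by countably many refutable sets disjoint from $B$. Small sets form a $\sigma$-ideal, and $A$ is not small. Fix a continuous map $f$ from $\N^{\N^*}$ onto $A$. Write $z|k=(z_1,\dots,z_k)$. For $s\in\N^k$, $k\ge0$, let $A_s=\{f(z):z|k=s\}$, and let $\overline{A_s}$ be its weak closure.\\

\noindent\emph{Step 1: ideals on $B$.} Let $\mathcal I_s$ be the family of subsets of $B$ that are contained in some verifiable set $O$ with $O\cap A_s$ small. This is a $\sigma$-ideal. It contains $B\setminus\overline{A_s}$, because weakly open sets are verifiable. We claim that for every polynomial $p$ and every real $t$,
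\begin{equation}\label{transfer}
\{p>t\}\cap B\in\mathcal I_s\quad\Longleftrightarrow\quad\{p>t\}\cap A_s\text{ is small.}
\end{equation}
For the implication from right to left, take $O=\{p>t\}$. Conversely, suppose that $\{p>t\}\cap B\subset O$, with $O$ verifiable and $O\cap A_s$ small. The sets $\{p\ge t+1/j\}\setminus O$, $j\ge1$, are refutable and disjoint from $B$. Together with $O\cap A_s$ they cover $\{p>t\}\cap A_s$, which is therefore small.\\

\noindent\emph{Step 2: the data of Lemma \ref{tree}.} Let $\Omega=Z\times\cP$, with $Z=\bar\N^{\N^*}$ as above. We identify $s\in\N^l$ with $(s,0,0,\dots)\in Z$. For $l\ge0$, the set
$$S^{l}=\{(s,\mu):s\in\N^l,\ \mu\in B\cap\overline{A_s}\}$$
is analytic. Let $\cJ^l$ be the $\sigma$-ideal of its subsets whose section at each $s$ belongs to $\mathcal I_s$. For $k\ge0$ and $n\ge1$, consider the weakly continuous kernel
$$Q_{k,n}(z,\mu)=\delta_{z|k}\otimes\mu^{\otimes n}$$
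from $\Omega$ to $\bar\N^k\times E^n$. If $\phi$ is bounded and measurable on this space, then $Q_{k,n}\phi(z,\mu)=p_{z|k}(\mu)$, where $p_r(\mu)=\EE_\mu[\phi(r,X_1,\dots,X_n)]$ is a polynomial for each $r$.

Let $l\ge k$. By Step 1, $Q_{k,n}\phi\le t$ holds $\cJ^l$-almost everywhere if and only if $\{p_{s|k}>t\}\cap A_s$ is small for every $s\in\N^l$. Now $A_r$ is the countable union of the $A_s$ with $s|k=r$. Hence
\begin{equation}\label{level}
Q_{k,n}\phi\le t\ \ \cJ^l\text{-a.e.}\quad\Longleftrightarrow\quad\{p_r>t\}\cap A_r\text{ is small for all }r\in\N^k .
\end{equation}
The right-hand side does not depend on $l$. Taking $k=0$, $\phi=1$ and $t=0$, we also see that $S^l\notin\cJ^l$.

The vertices of our tree are the finite subsets $u$ of $\N^*$, numbered by $\sum_{i\in u}2^{i-1}$. The parent of a nonempty $u$ is $u^-=u\setminus\{\max u\}$. We put
$$S_u=S^{|u|},\qquad\cJ_u=\cJ^{|u|},\qquad Q_u=Q_{|u|-1,\max u},\qquad\epsilon_u=2^{-\max u}.$$
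By \eqref{level}, condition \eqref{edge} holds with equality.

In setting (M), condition (i) holds. In setting (D), let $\lambda$ dominate $A$ or $B$. For $Q_u=Q_{k,n}$, take $\lambda_u=\kappa\otimes\lambda^{\otimes n}$, where $\kappa$ is a probability charging every point of $\N^k$. If $\phi$ is the indicator of a $\lambda_u$-null Borel set, then every $p_r$, $r\in\N^k$, vanishes on the dominated hypothesis. If that hypothesis is $B$, then $Q_u\phi=0$ on $S_{u^-}$. If it is $A$, then $Q_u\phi=0$ almost everywhere by \eqref{level}. So condition (ii) holds.

Lemma \ref{tree} now gives probabilities $\rho_u$ carried by $S^{|u|}$. Passing to marginals, they satisfy
\begin{equation}\label{close}
\|\rho_{u^-}Q_{k,n}-\rho_uQ_{k,n}\|\le2^{-\max u}\qquad\text{for }k<|u|,\ n\le\max u .
\end{equation}
For finite $u$, let $\gamma_u$ be the marginal of $\rho_u$ on $\cP$. It belongs to $\Pi(B)$.\\

\noindent\emph{Step 3: infinite sets.} Let $x\subset\N^*$ be infinite, and let $u_j$ be the set of its $j$ smallest elements. Let $\rho_x$ be a weak cluster point of $(\rho_{u_j})$ on the compact space $\Omega$, and let $\gamma_x$ be its marginal on $\cP$.

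Fix $k$. By \eqref{close}, the laws of $z|k$ under $\rho_{u_j}$, $j\ge k$, form a Cauchy sequence in total variation, and they are carried by $\N^k$. Hence $z\in\N^{\N^*}$ almost surely under $\rho_x$. For $s\in\N^k$, the set $\{z|k=s,\ \mu\notin\overline{A_s}\}$ is open in $\Omega$. It is null for $\rho_{u_j}$ when $j\ge k$, so it is null for $\rho_x$. Thus, $\rho_x$-almost surely,
$$\mu\in\bigcap_k\overline{A_{z|k}}=\{f(z)\},$$
where the equality follows from the continuity of $f$. We conclude that $\gamma_x\in\Pi(A)$.

Finally, summing \eqref{close} along a branch gives, for every finite $u$,
$$d_n(\gamma_u,\gamma_{u\cap[1,n]})\le\sum_{i\in u,\ i>n}2^{-i}\le2^{-n}.$$
Total variation is lower semicontinuous under weak convergence, so the same bound holds for infinite $x$. This is \eqref{cantor}. Proposition \ref{dicho} and Theorem \ref{main} are proved. \qed

\subsection{Proof of Theorem \ref{seq}}

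To get 2 from 1, take $\phi_n=\ind{\{\tau\le n\}}$. Assume 2 and let $\pi\in\Pi(H_1)$. Since $\EE_\pi[\phi_n]\to1$, there is an $n$ with $\EE_\pi[\phi_n]>\sup_{\mu\in H_0}\EE_\mu[\phi_n]$. So $\pi$ is at positive $d_n$-distance from $\Pi(H_0)$, which gives 3.

Assume now that 1 fails. Let $\cJ_0$ be the $\sigma$-ideal of subsets of $H_1$ that are contained in a verifiable set disjoint from $H_0$. By Lemma \ref{primal}(a), $H_1\notin\cJ_0$. We apply Lemma \ref{tree} with $\Omega=\cP$, $S_0=H_1$ and, for $w\ge1$,
$$w^-=0,\qquad S_w=H_0,\qquad\cJ_w=\{\emptyset\},\qquad Q_w(\mu)=\mu^{\otimes w},\qquad\epsilon_w=1/w .$$
For any polynomial $p$, the set $\{p>\sup_{H_0}p\}$ is verifiable and disjoint from $H_0$. This gives \eqref{edge}. In setting (D), take $\lambda_w=\lambda^{\otimes w}$, where $\lambda$ dominates one of the hypotheses. If $D$ is $\lambda_w$-null, the verifiable set $\{\mu:\mu^{\otimes w}(D)>0\}$ is disjoint from $H_0$ or from $H_1$. In both cases its intersection with $H_1$ is in $\cJ_0$, so (ii) holds.

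We obtain $\rho_0\in\Pi(H_1)$ and $\rho_w\in\Pi(H_0)$ with $d_w(\rho_0,\rho_w)\le1/w$. Then $d(\rho_0,\rho_w)\to0$, and 3 fails. \qed

\subsection{Proof of Corollary \ref{convex}}

Give $\cP$ the total variation distance and $\Pi$ the metric $d$. The map $\mu\mapsto\delta_\mu$ is continuous and sends $H_i$ into $\Pi(H_i)$. The map $\pi\mapsto\PP^1_\pi$ is continuous and sends $\Pi(H_i)$ into $H_i$. Taking preimages under these two maps shows that the conditions of the corollary are equivalent to statement 3 of Theorem \ref{main} and to statement 3 of Theorem \ref{seq} respectively. \qed

\subsection{Proof of Corollary \ref{estim}}

Let $\Delta$ be the metric of $\Theta$. Suppose that $\hat\theta_n$ is consistent in probability and that $\Delta(U,V)>0$. Rejecting when $\Delta(\hat\theta_n,U)>\Delta(U,V)/2$ gives a pointwise test of $\theta^{-1}(U)$ against $\theta^{-1}(V)$. So 2 excludes consistency in probability.

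Assume that 2 fails, and let $(a_i)_{i\ge1}$ be dense in $\Theta$. Theorem \ref{main} gives, for all $i,j\ge1$, a test $(T_{i,j,n})_n$ that is almost surely eventually $1$ if $\Delta(\theta(\mu),a_i)\le2^{-j-1}$, and almost surely eventually $0$ if $\Delta(\theta(\mu),a_i)\ge2^{-j}$. (If one of these two hypotheses is empty, a constant test will do.) Let $b_{j,n}=a_i$ for the least $i\le n$ with $T_{i,j,n}=1$, and $b_{j,n}=a_1$ if there is none. For each $j$, some index is eventually accepted, and every smaller index with $\Delta(\theta(\mu),a_i)\ge2^{-j}$ is eventually rejected. So almost surely, for each $j$, we have $\Delta(b_{j,n},\theta(\mu))<2^{-j}$ for all large $n$.

As in Lepski's method, let $J_n$ be the largest $J\le n$ such that $\Delta(b_{j,n},b_{J,n})\le2^{1-j}$ for all $j\le J$. Put $\hat\theta_n=b_{J_n,n}$. For fixed $j$ and large $n$, the value $J=j$ satisfies this condition. Hence $J_n\ge j$ and $\Delta(\hat\theta_n,\theta(\mu))\le3\cdot2^{-j}$. This proves 1. \qed

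\subsection{Proof of Corollary \ref{tsirelson}}

By Yor's theorem, $H_0$ is the intersection of $\mathcal M$ with the union of the weakly closed sets $\{\nu:|\hat\nu(q)|=1\}$, $q\ge1$. So both hypotheses are analytic, and $H_0$ is covered by countably many refutable sets disjoint from $H_1$. If the support problem does not reduce to $(H_0,H_1)$, then Proposition \ref{dicho} and Lemma \ref{records} give the same kind of cover for $H_1$. We then apply the test of Lemma \ref{primal}(b) to the increments of $\eta$.

Conversely, take a rule based on $(\eta_0,\dots,\eta_{-n})$ that makes finitely many errors. Integrating out $\eta_0$ gives a pointwise test based on the increments. By Theorem \ref{main}, no reduction exists. \qed

\subsection{Proof of Proposition \ref{borel}}

Let $I=\N^*\times\N^*$ and $E=\{0,1\}^I$. For $i=0,1$, let
$$H_i=\Bigl\{\mu:\ \lim_{j\to\infty}\limsup_{k\to\infty}\mu(\omega_{j,k}\ne i)=0\Bigr\}.$$
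These sets are Borel. They are stable under mixing by Fatou's lemma and dominated convergence. Looking at a single coordinate $(j,k)$, with $j$ large and then $k$ large, we see that $\|\mu-\mu'\|=1$ for $\mu\in H_0$ and $\mu'\in H_1$. Hence $\Pi(H_0)$ and $\Pi(H_1)$ have disjoint closures, and statements 3 and 4 of Theorem \ref{main} hold.

Suppose that $(\phi_n)$ is a Borel pointwise test. The restriction of $\phi_n$ to some dense $G_\delta$ subset of $E^n$ is continuous \cite[Theorem 8.38]{Ke}. Write this subset as $\bigcap_rO_{n,r}$, where the $O_{n,r}$ are dense, open and decreasing in $r$. Put $\ell_r=\lceil\log(r+2)\rceil$, and fix an enumeration of $I$.

We split $I$ into consecutive nonempty finite blocks $I_1,I_2,\dots$ and choose words $e_{r,1},\dots,e_{r,\ell_r}\in\{0,1\}^{I_r}$ with the following property. For $n\le\ell_r$, every $(\omega^1,\dots,\omega^n)$ such that $\omega^i$ equals $e_{r,i}$ on $I_r$ for all $i\le n$ belongs to $O_{n,r}$. To do this at stage $r$, run through the finitely many choices of $n\le\ell_r$ and of the values of $\omega^1,\dots,\omega^n$ on the earlier blocks. For each choice, lengthen the words, using the fact that $O_{n,r}$ is dense and open.

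Let $\zeta=(\zeta_r)$ have independent coordinates, with $\zeta_r=i$ with probability $\ell_r^{-2}$ for $1\le i\le\ell_r$, and $\zeta_r=0$ otherwise. For $a\in E$, let $T(a,\zeta)$ be obtained from $a$ by writing $e_{r,\zeta_r}$ on $I_r$ whenever $\zeta_r\neq0$. Let $\mu_a$ be the law of $T(a,\zeta)$.

Take independent copies $\zeta^1,\dots,\zeta^n$ of $\zeta$. Since $\sum_r\ell_r^{-2n}=\infty$, the Borel--Cantelli lemma shows that almost surely there are infinitely many $r$ with $\zeta_r^i=i$ for all $i\le n$. On this event, $(T(a,\zeta^i))_{i\le n}\in\bigcap_rO_{n,r}$ for every $a$. As $T$ is continuous in $a$, dominated convergence shows that $a\mapsto\EE_{\mu_a}[\phi_n]$ is continuous.

For $x\subset\N^*$, let $a(x)_{j,k}=1$ if $x\cap[1,k]$ has at least $j$ elements, and $a(x)_{j,k}=0$ otherwise. The map $x\mapsto a(x)$ is continuous. A coordinate in $I_r$ is altered with probability at most $1/\ell_r$, which tends to $0$. Hence $\mu_{a(x)}\in H_0$ when $x$ is finite, and $\mu_{a(x)}\in H_1$ when $x$ is infinite. For $\alpha<b<1$, the family of infinite subsets of $\N^*$ is then equal to
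$$\bigcup_N\bigcap_{n\ge N}\{x:\EE_{\mu_{a(x)}}[\phi_n]\ge b\},$$
an $F_\sigma$ subset of $\{0,1\}^{\N^*}$. Its complement is countable and dense, which contradicts Baire's theorem. \qed

\end{document}
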